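# The Benefit of Multitask Representation Learning for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is gained by learning $T$ tasks jointly, from $n$ examples each, when their targets are linear functions of $K$ shared features. The answer is given in terms of the single-task learning curve and holds for every bounded hypothesis class. In regression with a known common input distribution, the problem is equivalent to learning $K$ independent tasks among which the examples are divided in the least favourable way. The equivalence holds up to universal constants and the cost $K/n$ of the task-specific coefficients. For convex classes this means that the sample size is multiplied by $T/K$. No complexity bound on the representation and no task diversity are assumed, and no logarithms are lost. We extend the result to learning-to-learn and to arbitrary Lipschitz heads. For unrelated input distributions we show that it fails, but survives in terms of Gaussian averages.

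## 1. Introduction

Multitask learning (MTL) rests on the expectation that related problems are cheaper to solve together than one at a time. The most common mechanism is a shared representation, on top of which each task has its own simple predictor, or *head*. In learning-to-learn (LTL) the representation is kept for use on future tasks.

The theory of these methods bounds their error by the complexity of a class of representations. To establish a *benefit*, one must also know how well the tasks could have been learned in isolation. This comparison has been carried out one model at a time, and it is unavailable for models whose single-task behaviour is not understood.

In this paper we compare the two problems directly. Suppose that each task, taken alone, can be learned with error $\rho(N)$ from $N$ examples, for whatever reason. Suppose also that the tasks share $K$ features, about which nothing else is known. We show that these two facts determine what multitask learning can achieve.

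### 1.1 Previous Work

Baxter (2000) observed that the covering number for $T$ tasks lies between the single-task covering number and its $T$-th power. Maurer, Pontil and Romera-Paredes (2016), whose question we take up, bounded the MTL and LTL risks by Gaussian averages of the representation class. They proved a benefit for half-spaces by a comparison with a lower bound for independent learning.

Later bounds for general representations include those of Du et al. (2021), Tripuraneni et al. (2020), Xu and Tewari (2021) and Watkins et al. (2023). They depend on the complexity of the representation class, and their guarantees for new tasks use diversity conditions.

More is known for particular models. Linear representations are treated by Pontil and Maurer (2013), Tripuraneni et al. (2021) and Cai et al. (2026), and subspaces of a reproducing kernel Hilbert space by Meunier et al. (2023). Aliakbarpour et al. (2024) characterize multitask classification by the VC dimension of the joint class, which they compute for half-spaces. Dittrich et al. (2026) study the benefit from the side of approximation theory. We know of no earlier result that derives the multitask minimax risk from the single-task one for an arbitrary class.

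### 1.2 Our Contributions

Our main result is such a derivation for linear heads. It consists of an upper and a lower bound that match class by class, up to constants and the term $K/n$. One estimator attains the upper bound for all $K$ and tolerates tasks that share features only approximately. We deduce a bound for LTL.

We then examine how far the result extends. For arbitrary Lipschitz heads it persists up to logarithms, with $K$ multiplied by a kurtosis parameter of the class, and this factor is necessary. For unrelated input distributions, exponentially many tasks may give no benefit. Even then the factor $T/K$ remains valid for bounds based on worst-case Gaussian averages.

The passage between risk and local entropy that we use goes back to Le Cam (1973) and Birgé (1983); see also Yang and Barron (1999). Expressing all tasks through a few of them is an idea from lifelong learning (Balcan et al., 2015). The new step is to describe the chosen tasks at different precisions, dictated by the weights of a spectral sparsifier. In effect this lowers Baxter's exponent from $T$ to $O(K)$.

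### 1.3 Organization

Section 2 gives the setting and the results for linear heads. Section 3 treats nonlinear heads and different input distributions. Section 4 contains the proofs, and Section 5 lists open questions.

## 2. Multitask Representation Learning and the Learning Curve

Let $P$ be a probability measure on an input space $\mathcal X$, and let $\|\cdot\|$ be the norm of $L_2(P)$. Let $\mathcal U$ be any nonempty class of measurable functions $\mathcal X\to[-1,1]$. A task with target $u\in\mathcal U$ produces examples
$$X\sim P,\qquad Y=u(X)+\xi,$$
where $\xi$ is an independent standard normal variable. The excess risk of a predictor $\hat u$ under the square loss is $\|\hat u-u\|^2$. Estimators may depend on $\mathcal U$ and $P$.

The *learning curve* of $\mathcal U$ is the nonincreasing function
$$\rho(N)=\inf_{\hat u}\sup_{u\in\mathcal U}\mathbb E\|\hat u-u\|^2,\qquad N\ge0,$$
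where $\hat u$ uses $\lfloor N\rfloor$ examples.

In MTL we observe $n$ independent examples $(X_{ti},Y_{ti})$ from each of $T$ tasks with targets $\mathbf g=(g_1,\dots,g_T)\in\mathcal U^T$. For tuples we write $\|\mathbf g\|^2=\sum_t\|g_t\|^2$. The task-averaged risk of an estimator $\hat{\mathbf g}$ is
$$\mathcal E(\hat{\mathbf g},\mathbf g)=\frac1T\,\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2 .$$
Independent task learning achieves $\rho(n)$.

The targets factorize as $g_t=\langle w_t,h(\cdot)\rangle$ with some $h:\mathcal X\to\mathbb R^K$ exactly when their span has dimension at most $K$. We then say that $\mathbf g$ has rank at most $K$. The minimax task-averaged risk over all such $\mathbf g\in\mathcal U^T$ is denoted by $R_K(n,T)$. For a general tuple put
$$\operatorname{tail}_K(\mathbf g)=\min_{\dim V\le K}\frac1T\sum_t\operatorname{dist}(g_t,V)^2 ,$$
where $V$ ranges over subspaces of $L_2(P)$.

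For $1\le K\le T$ our results are governed by the quantity
$$\Phi_K(n)=\sup_{1\le\tau\le T/K}\ \frac{K\tau}{T}\,\rho(n\tau). \tag{1}$$
It has a simple meaning. Suppose that the tasks form $K$ known groups of $\tau$ identical tasks, and that all other targets are zero. Each group is then a single task with $n\tau$ examples, and the groups make up a fraction $K\tau/T$ of the tasks. Equation (1) takes the worst group size.

Throughout, $c=2^{-11}$ and $C$ denotes a universal constant.

### 2.1 Bounding the Task-averaged Risk (MTL)

**Theorem 1.** *For every $\mathcal U$, $P$, $n$ and $T$ there is an estimator such that for all $\mathbf g\in\mathcal U^T$*
$$\mathcal E(\hat{\mathbf g},\mathbf g)\le C\min_{1\le K\le T}\Big\{\operatorname{tail}_K(\mathbf g)+\Phi_K(cn)+\frac Kn\Big\}.$$
*The same estimator satisfies $\mathcal E(\hat{\mathbf g},\mathbf g)\le C(\rho(cn)+1/n)$.*

**Theorem 2.** *Let $0\in\mathcal U$ and $1\le K\le T$.*

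*(i) We have*
$$\tfrac12\,\Phi_K(n)\le R_K(n,T)\le C\Big(\Phi_K(cn)+\frac Kn\Big).$$

*(ii) If $\mathcal U$ is convex, then*
$$\tfrac12\,\rho\Big(\frac{nT}K\Big)\le R_K(n,T)\le C\Big(\rho\Big(\frac{nT}K\Big)+\frac Kn\Big).$$

*(iii) If $\mathcal U$ contains a ball of radius $\sqrt{K/n}$ of a $K$-dimensional subspace of $L_2(P)$, then $R_K(n,T)\ge cK/n$.*

Remarks:

1. If $\rho(N)\le(D/N)^\alpha$ with $0<\alpha\le1$, the multitask risk is of order at most
$$\Big(\frac{KD}{nT}\Big)^\alpha+\frac Kn. \tag{2}$$
Group sizes below $T/K$ matter in (1) only for curves that somewhere fall faster than $1/N$, such as those of finite classes.

2. Since $\mathcal U$ is arbitrary, the theorems also apply to algorithms. Fix any single-task procedure, for instance gradient descent on a deep network. Let $\mathcal U$ be the set of all $[-1,1]$-valued targets that it learns at the rate $(D/N)^\alpha$. Then some estimator achieves (2) for all tuples of such targets of rank at most $K$. We do not need to know why the procedure generalizes.

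3. Let $\mathcal U$ be a Sobolev ball of smoothness $s>d/2$ on the $d$-dimensional torus, with $P$ uniform. Then $\rho(N)\asymp N^{-\alpha}$ with $\alpha=2s/(2s+d)$, and $\mathcal U$ contains $k$-dimensional balls of radius of order $k^{-s/d}$. Applying (ii), and (iii) in the largest admissible dimension $k\le K$, gives
$$R_K(n,T)\asymp\min\Big\{n^{-\alpha},\ \Big(\frac K{nT}\Big)^\alpha+\frac Kn\Big\},$$
with constants depending only on the ball.

4. The estimates use two properties of the label model. The Kullback–Leibler divergence between two tasks is at most a constant times $\|u-v\|^2$, and their Hellinger affinity is at most $\exp(-\text{const}\cdot\|u-v\|^2)$. With other constants, both theorems therefore hold for logistic classification with logits in $\mathcal U$.

### 2.2 Bounding the Risk for Learning-to-learn (LTL)

Now let $g_1,\dots,g_T$ and a future target $g$ be drawn independently from an environment, that is, from a probability measure on $\mathcal U$. We retain only a representation $\hat h$ with at most $K$ components, orthonormal in $L_2(P)$. From $n$ examples of the future task we compute the head $\hat w=\frac1n\sum_iY_i\hat h(X_i)$.

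**Theorem 3.** *Let $K\le T$. There is an estimator $\hat h$ such that, for every environment supported on a subspace of dimension at most $K$,*
$$\mathbb E\big\|\langle\hat w,\hat h(\cdot)\rangle-g\big\|^2\le C\Big(\Phi_K(cn)+\frac Kn\Big)+\frac KT .$$

The complexity of $\mathcal U$ is thus paid for by all $nT$ examples. The only term that does not decrease with $n$ is independent of $\mathcal U$.

### 2.3 Comparison to Previous Bounds

The general bounds cited in Section 1.1 start from a class of representations. If this class is much smaller than $K$ independent copies of $\mathcal U$, they can be better than ours, because they use more prior knowledge. Theorem 2 identifies the benefit that is due to sharing alone. Its upper bound applies to every architecture with $K$ features and linear heads whose predictors lie in $\mathcal U$.

Counting parameters suggests the factor $T/K$, and for linear models this is known to be correct. The count does not extend to general classes. If one covers $K$ basis tasks and expresses the others through them, the covering errors are amplified by a factor depending on $K$, which changes nonparametric rates. Global covers also lose logarithms. Finally, the lower bound in Theorem 2(i) shows that for finite classes the formula $\rho(nT/K)$ can be too optimistic.

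## 3. Beyond Linear Heads and Common Inputs

### 3.1 Lipschitz Heads

Let $\mathcal F$ be a class of $L$-Lipschitz functions from the unit ball of $\mathbb R^K$ to $[-1,1]$. Let $\mathcal G_{\mathcal F}$ consist of all $\mathbf g\in\mathcal U^T$ of the form $g_t=f_t\circ h$, where $f_t\in\mathcal F$ and $h$ is an arbitrary measurable map into the ball.

Fix $\epsilon\in(0,1]$, and let $\mathcal N$ be the $\epsilon$-covering number of $\mathcal F$ in the uniform norm. Define
$$\kappa=\max\Big\{1,\ \sup_{u,v\in\mathcal U}\frac{\mathbb E(u(X)-v(X))^4}{(\|u-v\|^2+\epsilon^2)^2}\Big\}.$$
We always have $\kappa\le\epsilon^{-2}$. If the $L_4$ and $L_2$ norms are equivalent on $\mathcal U-\mathcal U$, then $\kappa$ is bounded independently of $\epsilon$.

**Theorem 4.** *Put $\Lambda=\log_2(2T)$ and $K'=\min\{T,\lceil C\kappa K\Lambda\ln(3+2L/\epsilon)\rceil\}$. The minimax task-averaged risk over $\mathcal G_{\mathcal F}$ is at most*
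$$C\Big(\Lambda\,\Phi_{K'}(cn/\Lambda)+\epsilon^2+\frac{\ln(3\Lambda\mathcal N)}n\Big).$$

The last two terms are essentially the usual entropy bound for learning the heads when $h$ is known. For bounded $\kappa$ the first term is that of Theorem 2 up to logarithms, however complex the heads are. The dependence on $\kappa$ is necessary.

**Proposition 5.** *Let $J\ge1$, $K\ge2$ and $T=J(K-1)$. Let $D\ge32$ be a multiple of $16$, and $n=JD/16$. There are a distribution $P$, a class $\mathcal U$ and a class $\mathcal F$ of $T$ heads with*
$$\kappa\le4J,\qquad\rho(N)\le C(D+\ln J)/N,\qquad L\le J\sqrt K,$$
*such that the minimax risk over $\mathcal G_{\mathcal F}$ is at least $1/(65J)$.*

Take $D\ge J$ and $\epsilon=1/J$. With a number $\kappa'\geq 1$ in place of $\kappa$, Theorem 4 would give the bound $\kappa'/J^2$ up to logarithms of $T$. So $\kappa'$ must be of order $J$ up to such logarithms.

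### 3.2 Different Input Distributions

Some relation between the input distributions is needed in Theorem 1.

**Proposition 6.** *Let $\epsilon\in(0,1)$, $T\le\exp(K\epsilon^2/4)$ and $n\ge1$. There is a class $\mathcal U$ with*
$$\rho(N)\le C\big(\epsilon^2+(n+\ln T)/N\big)$$
*under every input distribution, and there are distributions $P_1,\dots,P_T$, with the following property. If task $t$ is trained and tested under $P_t$, then the minimax task-averaged risk over tuples of rank at most $K$ is at least $1/2$.*

For this class the bound of Theorem 1 would be of order $\epsilon^2+K/T+K/n$ when $n\ge K$.

The factor $T/K$ nevertheless survives if we replace the learning curve by its standard Gaussian bound $\sigma/\sqrt N$, where
$$\sigma=\sup_N\ \sup_{x\in\mathcal X^N}\frac1{\sqrt N}\,\mathbb E\sup_{u\in\mathcal U}\sum_{i=1}^N\gamma_iu(x_i)$$
and the $\gamma_i$ are independent standard normal variables. Here we work in the agnostic setting of Maurer et al. (2016). The tasks are arbitrary distributions of input-output pairs, and the loss takes values in $[0,1]$ and is $1$-Lipschitz in the prediction.

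**Theorem 7.** *Minimize the task-averaged empirical risk over the tuples in $\mathcal U^T$ of rank at most $K$. With probability at least $1-\delta$, the excess task-averaged risk relative to the best such tuple is at most*
$$6\sigma\sqrt{\frac K{nT}}+9\sqrt{\frac Kn}+\sqrt{\frac{8\ln(4/\delta)}{nT}} .$$

With $K$ features taken from $\mathcal U$, Theorem 1 of Maurer et al. (2016) has $K$ in place of $\sqrt K$ in the first term, even for heads of unit norm.

## 4. Proofs of the Main Theorems

### 4.1 Tools

A set is *$r$-separated* if its distinct elements are at distance greater than $r$. The first lemma is a form of Fano's inequality.

**Lemma 8.** *Let $\epsilon^2>\rho(N)$, and let $\mathcal V\subseteq\mathcal U$ be $4\epsilon$-separated. Then for every $u\in\mathcal U$*
$$\sum_{v\in\mathcal V}e^{-N\|v-u\|^2}\le3 .$$
*In particular $\mathcal V$ is finite.*

*Proof.* Take an estimator $\hat u$ with worst-case risk at most $\epsilon^2$. The events $A_v=\{\|\hat u-v\|\le2\epsilon\}$ are disjoint, and $A_v$ has probability at least $3/4$ under the target $v$. Let $q_v$ be its probability under the target $u$. The data processing inequality for the Kullback–Leibler divergence gives
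$$\tfrac12N\|v-u\|^2\ge\tfrac34\ln(1/q_v)-\ln2 .$$
Hence $q_v\ge\frac13e^{-N\|v-u\|^2}$, while $\sum_vq_v\le1$. ∎

**Lemma 9.** *Let $B=T/K$, $0<\nu\le n$ and $\eta^2>\Phi_K(\nu)$. For all $u\in\mathcal U$ and $\tau\in[1,B]$ there is a finite set $\mathcal V(u,\tau)\subseteq\mathcal U$ with two properties. First,*
$$\sum_{v\in\mathcal V(u,\tau)}e^{-\nu\tau\|v-u\|^2}\le3. \tag{3}$$
*Second, for every $u'\in\mathcal U$ some $v\in\mathcal V(u,\tau)$ satisfies*
$$\tau\|v-u'\|^2\le16B\eta^2\qquad\text{and}\qquad\|v-u\|\le2\|u'-u\|. \tag{4}$$
*If $\mathcal U$ is convex, the same conclusion holds whenever $\eta^2>(n/\nu)\rho(nB)$.*

*Proof.* Put $\epsilon^2=B\eta^2/\tau$, and let $\mathcal V(u,\tau)$ be a maximal $4\epsilon$-separated subset of $\mathcal U$ containing $u$. By (1) we have $\epsilon^2>\rho(\nu\tau)$, so Lemma 8 gives (3).

In the convex case put $\lambda^2=\nu\tau/(nB)\le1$. The points $u+\lambda(v-u)$ lie in $\mathcal U$ and are $4\lambda\epsilon$-separated. Since $\lambda^2\epsilon^2=\nu\eta^2/n>\rho(nB)$, Lemma 8 with $N=nB$ again gives (3).

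The point $v$ nearest to $u'$ satisfies $\|v-u'\|\le\min\{4\epsilon,\|u-u'\|\}$, which implies (4). ∎

The next lemma turns such sums back into risk bounds. The argument follows Barron and Cover (1991) and Zhang (2006).

**Lemma 10.** *Consider a finite list of tuples $\mathbf g'$ of $[-1,1]$-valued functions, with penalties $p(\mathbf g')$. Let $\hat{\mathbf g}$ minimize $\frac14\sum_{ti}(Y_{ti}-g'_t(X_{ti}))^2+p(\mathbf g')$ over the list. If the true tuple $\mathbf g$ satisfies*
$$\sum_{\mathbf g'}\exp\Big(-\frac n{16}\|\mathbf g'-\mathbf g\|^2-p(\mathbf g')\Big)\le1,$$
*then*
$$\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2\le\min_{\mathbf g'}\big\{8\|\mathbf g'-\mathbf g\|^2+32\,p(\mathbf g')/n\big\}.$$

*Proof.* Put $\Delta=\mathbf g'-\mathbf g$ and
$$D(\mathbf g')=\sum_{ti}\Big(\tfrac14\Delta_t(X_{ti})^2-\tfrac12\xi_{ti}\Delta_t(X_{ti})\Big).$$
Then $\hat{\mathbf g}$ minimizes $D+p$. Since $e^{-x}\le1-3x/4$ on $[0,1/2]$,
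$$\mathbb Ee^{-D(\mathbf g')}=\prod_{ti}\mathbb Ee^{-\Delta_t(X_{ti})^2/8}\le e^{-3n\|\Delta\|^2/32}.$$
Therefore $W=\sum_{\mathbf g'}\exp\big(\frac n{32}\|\mathbf g'-\mathbf g\|^2-D(\mathbf g')-p(\mathbf g')\big)$ has $\mathbb EW\le1$, and so $\mathbb E\ln W\le0$. Keeping only the term of $\hat{\mathbf g}$ in $W$, we get for every $\mathbf g'$
$$\frac n{32}\,\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2\le\mathbb E\big[D(\hat{\mathbf g})+p(\hat{\mathbf g})\big]\le\frac n4\|\mathbf g'-\mathbf g\|^2+p(\mathbf g').\qquad∎$$

**Lemma 11.** *For every class, $\rho(N)$ is the supremum of the Bayes risks of the finitely supported priors on the class.*

*Proof.* We may restrict estimators to $[-1,1]$-valued functions of the sample and a test point. They form a convex, weakly compact subset of the $L_2$ space defined by the law of these variables under the zero target. This law dominates the laws under all other targets. The risk is therefore convex and norm-continuous on this set, hence weakly lower semicontinuous. It is affine in the prior, and the minimax theorem (Sion, 1958) applies. ∎

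Finally we need the dual set spectral-Frobenius sparsification lemma of Boutsidis et al. (2014), which builds on Batson et al. (2012). We state it for sparsity $4k$. When $T\le4k$ it holds trivially with $a_t=1$.

**Theorem 12.** *Let $q_1,\dots,q_T\in\mathbb R^k$ satisfy $\sum_tq_tq_t^\top=I$, and let $b_1,\dots,b_T\ge0$. There are weights $a_t\ge0$, at most $4k$ of them nonzero, such that*
$$\sum_ta_tq_tq_t^\top\succeq\tfrac14I\qquad\text{and}\qquad\sum_ta_tb_t\le\sum_tb_t .$$

### 4.2 Proof of the Bounds for the Task-averaged Risk

The following multitask counterpart of Lemma 8 is the central step.

**Proposition 13.** *Let $\eta^2\ge K/n$, and suppose that the conclusion of Lemma 9 holds with $\nu=cn$. Let $\mathcal G$ be a $120\eta\sqrt T$-separated subset of $\{\mathbf g'\in\mathcal U^T:\operatorname{tail}_K(\mathbf g')\le\eta^2\}$. Then for every $\mathbf g\in\mathcal U^T$*
$$\sum_{\mathbf g'\in\mathcal G}\exp\Big(-\frac n{16}\|\mathbf g'-\mathbf g\|^2\Big)\le\exp(18\,nT\eta^2).$$

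*Proof.* It suffices to treat finite $\mathcal G$. Replacing $\mathbf g$ by its nearest point in $\mathcal G$ at most doubles its distance to each $\mathbf g'$. We may thus assume $\mathbf g\in\mathcal G$, provided that we bound
$$\sum_{\mathbf g'\in\mathcal G}e^{-2\theta\|\mathbf g'-\mathbf g\|^2},\qquad\theta=\frac n{128}. \tag{5}$$
We give each $\mathbf g'$ a code that describes at most $8K$ of its tasks. Write $\Delta=\mathbf g'-\mathbf g$ and $B=T/K$.

*Step 1: the code.* Project each $\Delta_t$ onto the sum of the optimal subspaces for $\mathbf g$ and $\mathbf g'$. This gives $\Delta_t=p_t+r_t$, where the $p_t$ span a space of dimension $k\le2K$ and $\sum_t\|r_t\|^2\le4T\eta^2$. If $k=0$ we use the empty code, for which (7) and (8) below are immediate.

Otherwise the singular value decomposition gives $p_t=\Psi q_t$, with a linear map $\Psi:\mathbb R^k\to L_2(P)$ and $\sum_tq_tq_t^\top=I$. Apply Theorem 12 with
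$$b_t=\frac{\|\Delta_t\|^2}{\|\Delta\|^2}+\frac{\|r_t\|^2}{4T\eta^2}+\frac1T .$$
We obtain weights supported on a set $S$ with $|S|\le8K$, such that $M=\sum_sa_sq_sq_s^\top\succeq I/4$ and
$$\sum_sa_s\|\Delta_s\|^2\le3\|\Delta\|^2,\qquad\sum_sa_s\|r_s\|^2\le12T\eta^2,\qquad\sum_sa_s\le3T. \tag{6}$$
For $s\in S$ put $\tau_s=\min\{\lceil a_s\rceil,\lfloor B\rfloor\}$. Choose $v_s\in\mathcal V(g_s,\tau_s)$ satisfying (4) for $u'=g'_s$. The code of $\mathbf g'$ is $(S,(\tau_s),(v_s))$. By (4) and (6),
$$\sum_{s\in S}\tau_s\|v_s-g_s\|^2\le4\sum_{s\in S}(a_s+1)\|\Delta_s\|^2\le16\|\Delta\|^2. \tag{7}$$

*Step 2: the code determines a subspace close to all $\Delta_t$.* Let $V=\operatorname{span}\{v_s-g_s:s\in S\}$. We claim that
$$\operatorname{dist}(\Delta,V^T)\le\delta_0:=40\eta\sqrt T. \tag{8}$$
Put $e_s=v_s-g'_s$. Since $a_s/\tau_s\le1+2a_s/B$, the bounds (4) and (6) give
$$\sum_sa_s\|e_s\|^2\le16\eta^2\sum_{s\in S}(B+2a_s)\le224\,T\eta^2 .$$
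Define
$$\tilde p_t=\sum_{s\in S}a_s\,(q_t^\top M^{-1}q_s)\,(v_s-g_s)\in V .$$
We have $v_s-g_s=p_s+r_s+e_s$ and $\sum_sa_s(q_t^\top M^{-1}q_s)p_s=p_t$. Hence
$$\tilde p_t-p_t=\sum_s\Gamma_{ts}\sqrt{a_s}\,(r_s+e_s),\qquad\Gamma_{ts}=\sqrt{a_s}\,q_t^\top M^{-1}q_s .$$
Let $Q$ be the matrix with rows $q_t^\top$. Then $\Gamma\Gamma^\top=QM^{-1}Q^\top$, so $\Gamma$ has operator norm at most $2$. Consequently
$$\|\Delta-\tilde{\mathbf p}\|\le\big(2+2\sqrt{12}+2\sqrt{224}\big)\eta\sqrt T\le\delta_0 .$$

*Step 3: the sum within one code.* Take all $\mathbf g'$ with a given code, and project their differences $\Delta$ onto $V^T$. We regard $V^T$ as a subspace of $\mathbb R^m$ with $m=8KT$. The projections $y$ satisfy $|y|\le\|\Delta\|$. They are $\delta_0$-separated, by (8) and because $\mathcal G$ is $3\delta_0$-separated.

The balls of radius $\delta_0/2$ around them are disjoint. On the ball around $y$ we have $\theta|z|^2/2\le\theta|y|^2+\theta\delta_0^2/4$. Comparison with $\int e^{-\theta|z|^2/2}dz$ gives
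$$\sum_ye^{-\theta|y|^2}\le e^{\theta\delta_0^2/4}\,\frac{(2\pi/\theta)^{m/2}\,(m/2)!}{\pi^{m/2}(\delta_0/2)^m}\le e^{\theta\delta_0^2/4}\Big(\frac{4m}{\theta\delta_0^2}\Big)^{m/2}\le e^{8nT\eta^2}.$$
In the last step we used $\theta\delta_0^2=12.5\,nT\eta^2$ and $nT\eta^2\ge KT$.

*Step 4: the sum over codes.* Step 3 used one of the two factors $e^{-\theta\|\Delta\|^2}$ in (5). By (7), the other is at most
$$\prod_{s\in S}e^{-cn\tau_s\|v_s-g_s\|^2},$$
which depends only on the code. By (3), the sum of these products over all codes is at most
$$2^T(3B)^{8K}\le e^{10T}\le e^{10nT\eta^2},$$
where we used $\ln(3B)\le3B/e$. Multiplying by the bound of Step 3 completes the proof. ∎

**Proof of Theorem 1.** For $1\le K\le T$ put $\eta_K^2=\Phi_K(cn)+K/n$. Let $\mathcal G_K$ be a maximal separated set as in Proposition 13. It is finite by that proposition, because $\mathcal U^T$ is bounded. Give its members the penalty $19nT\eta_K^2$.

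Also put $\eta_0^2=\rho(cn)+1/n$, and let $\mathcal V_0$ be a maximal $4\eta_0$-separated subset of $\mathcal U$. Give the members of $\mathcal V_0^T$ the penalty $3T$.

We apply Lemma 10 to the combined list. By Proposition 13 and Lemma 8, the sum in its hypothesis is at most $\sum_{K\ge1}e^{-K}+(3e^{-3})^T\le1$. By maximality of the separated sets, the lemma gives $\mathcal E\le C\eta_0^2$, and
$$\mathcal E(\hat{\mathbf g},\mathbf g)\le C\eta_K^2\qquad\text{whenever }\operatorname{tail}_K(\mathbf g)\le\eta_K^2. \tag{9}$$

It follows from (1) and the monotonicity of $\rho$ that $\eta_K^2$ is nondecreasing and $\eta_K^2/K$ is nonincreasing for $K\ge1$. Let $K$ be the smallest positive index to which (9) applies. It exists because $\operatorname{tail}_T(\mathbf g)=0$. For $k\ge K$ we have $\eta_k^2\ge\eta_K^2$. For $1\le k<K$ we have
$$\operatorname{tail}_k(\mathbf g)\ge\operatorname{tail}_{K-1}(\mathbf g)>\eta_{K-1}^2\ge\eta_K^2/2 .$$
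Thus $\eta_K^2\le2\min_k\{\operatorname{tail}_k(\mathbf g)+\eta_k^2\}$. ∎

**Proof of Theorem 2.** The upper bound in (i) follows from Theorem 1. For convex $\mathcal U$, Lemma 9 allows us to derive (9) with $\eta_K^2=\rho(nT/K)/c+K/n$. This gives the upper bound in (ii).

For the lower bounds fix $\tau\in[1,T/K]$. Form $K$ groups of $\lfloor\tau\rfloor$ tasks and set the other targets to zero. Give each group a common target, drawn independently from a prior whose Bayes risk is arbitrarily close to $\rho(n\lfloor\tau\rfloor)$. Such priors exist by Lemma 11, and the resulting tuple has rank at most $K$. The data of other groups are independent of a group's target and data. Therefore
$$R_K(n,T)\ge\frac{K\lfloor\tau\rfloor}T\rho(n\lfloor\tau\rfloor)\ge\frac{K\tau}{2T}\rho(n\tau).$$

For (iii), draw all $T$ targets independently from the ball. The same argument shows that $R_K(n,T)\ge\rho'(n)$, where $\rho'$ is the learning curve of the ball. Let $\epsilon^2>\rho'(n)$. By Lemma 8, applied at the centre, the ball is covered by at most $3e^K$ balls of radius $4\epsilon$. Comparing volumes gives $\epsilon\ge\sqrt{K/n}/(12e)$, so $\rho'(n)\ge cK/n$. ∎

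### 4.3 Proof of the Bound for Learning-to-learn

**Proof of Theorem 3.** Take $\hat{\mathbf g}$ from Theorem 1. Let $\hat V$ minimize $\sum_t\operatorname{dist}(\hat g_t,\hat V)^2$ among subspaces of dimension at most $K$, and let $\hat h$ be an orthonormal basis of $\hat V$. The minimum is at most $\|\hat{\mathbf g}-\mathbf g\|^2$, so
$$\sum_t\operatorname{dist}(g_t,\hat V)^2\le4\|\hat{\mathbf g}-\mathbf g\|^2 .$$

Let $\Sigma=\mathbb E\,g\otimes g$ and $\hat\Sigma=\frac1T\sum_tg_t\otimes g_t$, regarded as operators on the range of $\Sigma$. On this space $\operatorname{dist}(u,\hat V)^2=\langle u,Au\rangle$ with $0\preceq A\preceq I$. The positive operator
$$E=(\Sigma-\hat\Sigma)\Sigma^{-1}(\Sigma-\hat\Sigma)$$
satisfies $\Sigma\preceq2\hat\Sigma+E$. Hence $\operatorname{tr}A\Sigma\le2\operatorname{tr}A\hat\Sigma+\operatorname{tr}E$. By independence of the tasks,
$$\mathbb E\operatorname{tr}E\le\frac1T\,\mathbb E\big[\|g\|^2\langle g,\Sigma^{-1}g\rangle\big]\le\frac KT .$$
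It follows that $\mathbb E\operatorname{dist}(g,\hat V)^2\le\frac8T\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2+K/T$.

Given $g$ and $\hat h$, the predictor $\langle\hat w,\hat h\rangle$ is an unbiased estimator of the projection of $g$ onto $\hat V$. Its variance is at most $\frac1n\mathbb E[Y^2|\hat h(X)|^2]\le2K/n$. Adding the two errors and using Theorem 1 proves the result. ∎

### 4.4 Proof of the Bound for Lipschitz Heads

Linear algebra is no longer available. We use instead that the vector of taskwise distances between two tuples can be read off from a few values of their representations.

**Proof of Theorem 4.** If $K'=T$, independent learning suffices. Otherwise put $B=T/K'$ and $\eta^2=\Phi_{K'}(cn/\Lambda)+\epsilon^2/\Lambda$. We use Lemma 9 with $K'$ in place of $K$ and $\nu=cn/\Lambda$.

Let $Z$ be an $(\epsilon/L)$-net of the unit ball with $|Z|\le(1+2L/\epsilon)^K$. To each $\mathbf g'\in\mathcal G_{\mathcal F}$ assign approximate heads $\tilde{\mathbf f}=(\tilde f_t)$ from a minimal $\epsilon$-cover of $\mathcal F$. For every $x$ there is then a $z\in Z$ with
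$$|g'_t(x)-\tilde f_t(z)|\le2\epsilon\qquad\text{for all }t. \tag{10}$$

*Step 1: there are few distance profiles.* We claim that for each $\tilde{\mathbf f}$ there is a set $\mathcal D\subseteq[0,\infty)^T$ with $\ln(3\Lambda|\mathcal D|)\le K'$ and the following property. Whenever $\mathbf g'$ and $\mathbf g''$ both have the approximate heads $\tilde{\mathbf f}$, some $d\in\mathcal D$ satisfies for all $t$
$$d_t\le2\|g'_t-g''_t\|+5\epsilon,\qquad\|g'_t-g''_t\|\le2d_t+7\epsilon. \tag{11}$$

Let $b$ be the least odd integer above $8\ln(2T)$, and let $q=\lceil16\kappa\rceil$. Draw $b$ blocks of $q$ points from $P$. Put $s_t=\|g'_t-g''_t\|$, and let $\mu_t$ be the median over the blocks of the root mean square of $g'_t-g''_t$.

By Chebyshev's inequality, the mean square in one block is within $(s_t^2+\epsilon^2)/2$ of $s_t^2$ with probability at least $3/4$. By Hoeffding's inequality, the same holds for $\mu_t^2$ with probability at least $1-e^{-b/8}\ge1-1/(2T)$. Fix points for which it holds for all $t$.

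Now replace the values of $\mathbf g'$ and $\mathbf g''$ at these points by their approximations (10), and call the new medians $d_t$. Then $|d_t-\mu_t|\le4\epsilon$, which gives (11). The vector $d$ is determined by $\tilde{\mathbf f}$ and $2bq$ elements of $Z$. So $|\mathcal D|\le|Z|^{2bq}$, and the claim follows from the definition of $K'$.

*Step 2: the code.* Fix a centre $\mathbf g\in\mathcal U^T$ and a tuple $\mathbf g'\in\mathcal G_{\mathcal F}$, and put $\Delta=\mathbf g'-\mathbf g$. Let $J=\lfloor\log_2B\rfloor+1\le\Lambda$. Draw independent $\tau_t\in\{1,2,4,\dots,2^{J-1}\}$ with $\Pr(\tau_t\ge2^j)=2^{-j}$ for $j<J$. Consider two conditions:

(a) $\sum_t\tau_t\|\Delta_t\|^2\le2\Lambda\|\Delta\|^2$.

(b) For all $d\in\mathcal D$ and $j<J$, one of the $K'2^j$ largest coordinates of $d$ has $\tau_t\ge2^j$. Ties are broken by index.

Since $\mathbb E\tau_t\le\Lambda$, condition (a) fails with probability at most $1/2$. Condition (b) fails with probability at most $J|\mathcal D|e^{-K'}\le1/3$. Fix weights satisfying both. Choose $v_t\in\mathcal V(g_t,\tau_t)$ satisfying (4) for $u'=g'_t$.

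The code of $\mathbf g'$ is $(\tilde f_t,\tau_t,v_t)_{t\le T}$. By (4) and (a),
$$\sum_t\tau_t\|v_t-g_t\|^2\le8\Lambda\|\Delta\|^2. \tag{12}$$

*Step 3: tuples with the same code are close.* Let $\mathbf g'$ and $\mathbf g''$ have the same code, and take $d$ as in (11). By (4) we have $\|g'_t-g''_t\|\le8\eta\sqrt{B/\tau_t}$, so
$$d_t\le16\eta\sqrt{B/\tau_t}+5\epsilon .$$
Sort the coordinates of $d$ in decreasing order. By (b), those from position $K'2^j$ on are at most $16\eta\sqrt{B2^{-j}}+5\epsilon$. For $j=0$ this bound holds in all positions. Summing over dyadic ranges of positions, and using $K'2^J>T$, gives
$$|d|\le16\eta\sqrt{(J+1)T}+5\epsilon\sqrt T .$$
Since $\epsilon\le\eta\sqrt\Lambda$, the second half of (11) yields $\|\mathbf g'-\mathbf g''\|\le63\eta\sqrt{\Lambda T}$.

*Step 4: estimation.* Let $\mathcal G$ be a maximal $63\eta\sqrt{\Lambda T}$-separated subset of $\mathcal G_{\mathcal F}$. For any centre $\mathbf g$, its members have distinct codes. By (12) and (3),
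$$\sum_{\mathbf g'\in\mathcal G}e^{-n\|\mathbf g'-\mathbf g\|^2/16}\le\sum_{\text{codes}}\ \prod_te^{-\nu\tau_t\|v_t-g_t\|^2}\le(3\Lambda\mathcal N)^T .$$
Lemma 10 with the constant penalty $T\ln(3\Lambda\mathcal N)$ completes the proof. ∎

**Proof of Proposition 5.** By the Gilbert–Varshamov bound there is a set of at least $e^{D/8}$ words in $\{0,1\}^D$, including $0$, at mutual Hamming distance at least $D/4$. Let $P$ be uniform on $\{1,\dots,J\}\times\{1,\dots,D\}$. Let $\mathcal U_j$ consist of the functions that equal such a word on the $j$-th block and vanish elsewhere, and let $\mathcal U=\bigcup_j\mathcal U_j$.

Nonzero differences take values in $\{0,\pm1\}$ and have support of probability at least $1/(4J)$. Hence $\kappa\le4J$. Lemma 10 for a single task, with penalty $\ln|\mathcal U|$, gives the bound on $\rho$.

Take any $u_{jk}\in\mathcal U_j$ for $j\le J$ and $k\le K-1$. Then $u_{jk}=f_{jk}\circ h$, where
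$$h(j,i)=K^{-1/2}\big(j/J,\ u_{j1}(j,i),\dots,u_{j,K-1}(j,i)\big),$$
$$f_{jk}(z_0,\dots,z_{K-1})=\Big(\min\big\{1-|J\sqrt Kz_0-j|,\ \sqrt Kz_k\big\}\Big)_+ .$$
The $T$ targets can therefore be drawn independently. By Lemma 11, the minimax risk is at least that of $\mathcal U_1$ with $n$ examples. If the latter were below $1/(65J)$, Lemma 8 with $\mathcal V=\mathcal U_1$ and $u=0$ would give $e^{D/8-n/J}=e^{D/16}\le3$. This is false for $D\ge32$. ∎

### 4.5 Proofs for Different Input Distributions

**Proof of Proposition 6.** Normalized random sign vectors and Hoeffding's inequality give unit vectors $w_1,\dots,w_T\in\mathbb R^K$ with $|\langle w_s,w_t\rangle|\le\epsilon$ for $s\ne t$. Let $\mathcal X=\{1,\dots,T\}\times\{1,\dots,2n\}$, and let $P_t$ be uniform on the $t$-th block. For signs $y_{si}$ put $h(s,i)=y_{si}w_s$ and $g_t=\langle w_t,h\rangle$. Let $\mathcal U$ consist of all such functions.

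Each member of $\mathcal U$ is uniformly within $\epsilon$ of a function that is $\pm1$ on one block and zero elsewhere. There are $T4^n$ such functions, so Lemma 10 gives the bound on $\rho$.

Now draw the signs uniformly at random. The data of task $t$ involve only the signs of block $t$, and at least half of these are never observed. Each unobserved sign incurs an expected squared error of at least $1$. ∎

**Proof of Theorem 7.** Let
$$G=\mathbb E_\gamma\sup_{\mathbf g}\sum_{ti}\gamma_{ti}\,g_t(X_{ti}),$$
where the supremum is over tuples in $\mathcal U^T$ of rank at most $K$. By Theorem 9 and Corollary 11 of Maurer et al. (2016), together with Hoeffding's inequality, the excess risk is at most
$$\frac{\sqrt{2\pi}\,G}{nT}+\sqrt{\frac{8\ln(4/\delta)}{nT}}$$
with probability at least $1-\delta$. It remains to bound $G$.

For $u\in\mathcal U$ let $A(u)\in\mathbb R^T$ have coordinates $\sum_i\gamma_{ti}u(X_{ti})$. Given $\mathbf g$, let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto the span of the vectors $(g_t(x))_t$, $x\in\mathcal X$. Then $\operatorname{tr}\Pi\le K$ and $g_t=\sum_s\Pi_{ts}g_s$. Writing $\Pi_s$ for the columns of $\Pi$, we get
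$$\sum_{ti}\gamma_{ti}g_t(X_{ti})=\sum_s\langle\Pi_s,A(g_s)\rangle\le\sqrt{KT}\,\sup_{u}|A(u)| .$$

For a unit vector $a\in\mathbb R^T$ put $Z_a=\sup_u\langle a,A(u)\rangle$. Then $\mathbb EZ_a\le\sigma\sqrt n$. Indeed, if $a_t^2=N_t/N_0$ is rational for all $t$, repeat each $X_{ti}$ exactly $N_t$ times in the definition of $\sigma$. The general case follows by continuity.

Moreover $Z_a$ is a $\sqrt n$-Lipschitz function of $\gamma$. Take a $1/2$-net of the unit sphere with at most $5^T$ points. Gaussian concentration gives
$$\mathbb E\sup_u|A(u)|\le2\,\mathbb E\max_aZ_a\le2\sqrt n\,\big(\sigma+\sqrt{2T\ln5}\big).$$
Thus $G\le2\sqrt{nKT}\,(\sigma+\sqrt{2T\ln5})$, and substitution proves the theorem. ∎

## 5. Conclusion

With linear heads and a common input distribution, the benefit of a shared representation can be read off from the single-task learning curve. Apart from the cost of the heads, $T$ tasks that share $K$ unknown features are no harder than $K$ known groups of identical tasks. Three questions remain open.

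- *Computation.* The estimator of Theorem 1 searches a large net, and its constants are large. It would be valuable to know for which classes an efficient single-task learner yields an efficient multitask learner with the same benefit.
- *Unknown input distribution.* Our nets are built from inner products in $L_2(P)$. We do not know whether Theorem 1 holds for every class when $P$ is seen only through the $nT$ training inputs.
- *Noiseless labels.* Lemma 8 relies on label noise. Without noise, a learning curve need not control local entropy in the same way, and the correct replacement for (1) is unknown.
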